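# Aliasing and the limits of estimating a quadratic regression functional from a fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $\int f^2$ from a fixed design when $f$ is compactly supported, is Hölder continuous of order $\beta$, and has Fourier transform $O(|\omega|^{-\alpha-1/2})$, where $0<\alpha,\beta<1/2$. For the equidistant design and normal errors we find the minimax rate and attain it with the sinc kernel. The rate is $n^{-1/2}$ if and only if $\alpha+\beta\ge1/2$ and $(\alpha,\beta)\ne(1/4,1/4)$. For $\alpha+\beta<1/2$ no fixed design has a better exponent. In contrast, the quantiles of any nonconstant positive $C^1$ density give a rate which is slower by a power of $n$. The exponent is determined for every such density if $\alpha\le\beta$, and for almost every one if $\alpha>\beta$.

*MSC:* Primary 62G08; 62C20; secondary 41A55; 11L07

*Keywords:* Aliasing; Design density; Minimax lower bound; Quadratic regression functional; Sinc kernel

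## 1. Introduction

Let $f$ be a real function vanishing outside $[-1,1]$, and let
$$Y_k=f(t_k)+\varepsilon_k,\qquad k=-n,\dots,n,$$
be observed at nonrandom points. The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Unless stated otherwise, $t_k=k/n$. The quantity to be estimated is $\|f\|^2=\int f^2$.

Bissantz and Holzmann (2007) smooth the data with the kernel $\operatorname{sinc}(t)=\sin(t)/(\pi t)$ and integrate the square of the result. They obtain a normal limit at rate $\sqrt n$ for $f\ne0$, and at a faster rate for $f=0$. They assume that $f$ is Lipschitz and that $\chi_f(\omega)=\int e^{\mathrm i\omega t}f(t)\,dt$ is $O(|\omega|^{-\alpha-1/2})$ for some $\alpha>1/2$. Their Remark 6 suggests an extension to designs with a differentiable, nonvanishing density.

We ask how far these assumptions can be relaxed. We replace the Lipschitz condition by a Hölder condition of order $\beta$, and take $0<\alpha,\beta<1/2$. Then neither condition alone permits the rate $n^{-1/2}$, but the two together may. Our estimator is
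$$\hat Q_{n,m}=\frac{m}{(1-\lambda)n^2}\sum_{j\ne k}\operatorname{sinc}(m(t_j-t_k))Y_jY_k,\qquad \lambda=\frac m{\pi n},\quad 1\le m\le n.\tag{1}$$
Up to the factor $1-\lambda$, this is the squared $L_2(\mathbb R)$ norm of the sinc smoother with its diagonal removed. Put
$$\gamma=\frac{\beta}{\beta+1/2-\alpha}.$$
Ignoring logarithms, we find the following minimax rates for normal errors.

| Design | Rate |
|---|---|
| Equidistant | $n^{-\min(1/2,\gamma)}$ |
| Quantiles of any nonconstant positive $C^1$ density, $\alpha\le\beta$ | $n^{-\beta}$ |
| Quantiles of almost every such density, $\alpha>\beta$ | $n^{-\gamma/2}$ |

For densities and in white noise, the threshold for $\sqrt n$-estimation is smoothness $1/4$, see Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). The last paper treats hyperrectangles, the sequence analogue of the Fourier condition. Huang and Fan (1999) study local polynomial estimators in regression.

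A fixed design adds a discretization error. Its optimal order is known for Fourier classes with $\alpha>1/2$ (Temlyakov, 2019), and it is $n^{-\beta}$ for Hölder classes (cf. Temlyakov, 2022). Dick (2014) combines a Hölder condition with summable Fourier coefficients to control the dependence of quadrature errors on the dimension. We know of no earlier rates for the present classes, in which the Fourier envelope is not integrable. Most of our lower bounds use functions vanishing at the design points, a classical device in quadrature which was also used by Brown and Zhang (1998). The work lies in keeping their Fourier transforms below the envelope.

Section 2 gives the rates for the equidistant design, including their dependence on $\|f\|$. Section 3 extends both limit laws of Bissantz and Holzmann to $\alpha+\beta>1/2$, using (1). Section 4 shows that the $\sqrt n$-rate in this range is lost for every nonconstant positive $C^1$ design density. This differs from the familiar situation in which the density only affects constants (cf. Ritter, 1996). Kazashi et al. (2023) found that Gauss–Hermite nodes halve a quadrature exponent, but there the cause is wide gaps, whereas all our gaps are of order $1/n$. Auxiliary lemmas are proved in the Appendix.

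## 2. Minimax rates

We work throughout under the following condition, with $0<\alpha,\beta<1/2$ and $d>0$ fixed.

**Assumption 1.** The function $f:\mathbb R\to\mathbb R$ vanishes outside $[-1,1]$, and
$$|\chi_f(\omega)|\le d|\omega|^{-\alpha-1/2}\quad(|\omega|\ge1),\qquad |f(t)-f(t')|\le d|t-t'|^\beta\quad(t,t'\in\mathbb R).$$

Let $\mathcal F$ be the class of these functions, and let
$$R_n(r)=\inf_{\hat T}\ \sup_{f\in\mathcal F,\ \|f\|\le r}\big(E(\hat T-\|f\|^2)^2\big)^{1/2},$$
the infimum being over all estimators. We write $R_n$ for the risk over all of $\mathcal F$. Relations $\lesssim$ and $\asymp$ hold for large $n$, with constants which may depend on $\alpha,\beta,d,\sigma$.

Put $s=\max(\alpha,\beta)$. Then $\beta<\gamma<1$, and $\gamma\ge1/2$ if and only if $\alpha+\beta\ge1/2$. Moreover,
$$\frac\gamma2-\beta=\frac{2\beta(\alpha-\beta)}{1+2\beta-2\alpha},\qquad \alpha-\frac\gamma2=\frac{(1-2\alpha)(\alpha-\beta)}{1+2\beta-2\alpha}.$$
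Hence $\gamma/2$ lies strictly between $\alpha$ and $\beta$, unless all three coincide.

The size of the aliasing error on the frequency band $[-M,M]$ will be
$$\delta_n(M)=\min\{n^{-\beta},(\sqrt M/n)^\gamma\}=K_n(M)^{-\beta},\qquad K_n(M)=\max\{n,(n/\sqrt M)^{\gamma/\beta}\}.$$
The function $\delta_n(M)$ is nondecreasing, and $M^{-\gamma/2}\delta_n(M)$ is nonincreasing. Define $m_n\in[1,n]$ and $\rho_n>0$ by
$$\rho_n^2=m_n^{-2s}=\max\{\sqrt{m_n}/n,\ \delta_n(m_n)^2\}.\tag{2}$$
Explicitly,
$$\rho_n=\begin{cases}\max\{n^{-2\alpha/(4\alpha+1)},\ n^{-2\alpha\gamma/(2\alpha+\gamma)}\},&\alpha\ge\beta,\\ \max\{n^{-2\beta/(4\beta+1)},\ n^{-\beta}\},&\alpha\le\beta.\end{cases}$$
Finally, let $\ell_n(r)=1$ if $\alpha\ne\beta$, and $\ell_n(r)=\log(er/\rho_n)$ if $\alpha=\beta$.

**Theorem 2.** *For the equidistant design and normal errors, uniformly in $\rho_n\le r\le1$,*
$$R_n(r)\asymp rn^{-1/2}+\rho_n^2+r\,\delta_n(r^{-1/s})\,\ell_n(r).\tag{3}$$
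*The upper bound is achieved by $\hat Q_{n,m_n}$, and holds for all errors of finite variance.*

**Theorem 3.** (a) *For the equidistant design and normal errors,*
$$R_n\asymp\begin{cases}n^{-1/2}+n^{-\gamma},&\alpha\ne\beta,\\ n^{-1/2}+n^{-\gamma}\log n,&\alpha=\beta.\end{cases}$$
*In particular, $R_n\asymp n^{-1/2}$ if and only if $\alpha+\beta\ge1/2$ and $(\alpha,\beta)\ne(1/4,1/4)$. The upper bound does not require normality.*

(b) *For every fixed design of $2n+1$ points and every error law, $R_n\gtrsim n^{-\gamma}$, uniformly in the design.*

**Remark 1.** Formula (3) connects the two rates for $f\ne0$ and $f=0$. In Gaussian sequence models this connection consists of a term $rn^{-1/2}$ and a squared detection level (cf. Collier et al., 2017). The third term in (3) can dominate even when both extreme rates are the usual ones. For $\alpha=3/8$ and $\beta=1/8$,
$$R_n(r)\asymp r^{1/3}n^{-1/2},\qquad n^{-3/10}\le r\le1.$$
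This has the order of $rn^{-1/2}+n^{-3/5}$ only at the two ends of the range.

**Remark 2.** The Hölder condition cannot be replaced by continuity. Indeed, take $K=n^{1/(1/2-\alpha)}$ in the proof of Theorem 3(b), and $\theta=1$ in the proof of Lemma 8. This gives two uniformly bounded continuous functions which satisfy the Fourier condition and agree on the design. Their squared norms differ by an amount bounded away from zero.

In the proofs, $\phi$ is a fixed even $C^\infty$ function with compact support in $(-1,1)$, such that $0\le\phi\le1$ and $\phi=1$ on $[-1/2,1/2]$. For $K\ge1$, a real function $h$ supported in $[-1,1]$ is called a *$K$-atom* if
$$\|h\|_\infty\lesssim K^{-\beta},\qquad \operatorname{Lip}(h)\lesssim K^{1-\beta},\qquad |\chi_h(\omega)|\lesssim\frac{K^{1/2-\alpha}}{K+|\omega|}.\tag{4}$$

**Proof of Theorem 2.** *Upper bound.* Write $\hat Q_{n,m}=Y^TAY$. For a vector $y$ let $\hat y(\omega)=n^{-1}\sum_ky_ke^{\mathrm i\omega t_k}$, and let $w=(\mathbf 1_{[-m,m]}-\lambda)/(1-\lambda)$, so that $|w|\le1$. Direct integration and Bessel's inequality give
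$$y^TAy=\frac1{2\pi}\int_{-\pi n}^{\pi n}w|\hat y|^2,\qquad |Ay|^2\le\frac1{2\pi n}\int_{-\pi n}^{\pi n}w^2|\hat y|^2.\tag{5}$$
Since $\sum_{l\in\mathbb Z}\operatorname{sinc}^2(ml/n)=n/(\pi m)$ by Parseval's identity,
$$\operatorname{tr}A^2=\frac{m^2}{(1-\lambda)^2n^4}\sum_{0<|l|\le2n}(2n+1-|l|)\operatorname{sinc}^2(ml/n)\lesssim\frac m{n^2}.\tag{6}$$

Let $1\le m\le n$ and $m^{-s}\le r\le1$, and suppose only that $f\in\mathcal F$ and $\|f\|\lesssim r$. Put $\mathbf f=(f(t_k))_k$ and $e_n=\hat{\mathbf f}-\chi_f$. The diagonal of $A$ vanishes, so
$$\begin{aligned}2\pi(E\hat Q_{n,m}-\|f\|^2)={}&2\operatorname{Re}\int_{-m}^m\overline{\chi_f}\,e_n+\int_{-m}^m|e_n|^2-\int_{|\omega|>m}|\chi_f|^2\\&-\frac\lambda{1-\lambda}\int_{m<|\omega|\le\pi n}|\chi_f+e_n|^2.\end{aligned}$$
By Lemma 6 and the inequality $\lambda\delta_n(\pi n)^2\le\delta_n(m)^2$, the last three terms are $O(m^{-2s}+\delta_n(m)^2)$.

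For the first term put $M_0=r^{-1/s}$. Split the range at the points $\pm2^jM_0$, and apply the Cauchy–Schwarz inequality and Lemma 6 to each part. We obtain
$$|E\hat Q_{n,m}-\|f\|^2|\lesssim m^{-2s}+\delta_n(m)^2+r\delta_n(M_0)\sum_{0\le j\le\log_2(m/M_0)}2^{-j(s-\gamma/2)}.\tag{7}$$
For $m=m_n$ the sum is $O(\ell_n(r))$. Again using the zero diagonal, (5), (6) and Lemma 6 give
$$\operatorname{Var}\hat Q_{n,m}=4\sigma^2|A\mathbf f|^2+2\sigma^4\operatorname{tr}A^2\lesssim\frac{r^2+\delta_n(m)^2}n+\frac m{n^2}.$$
The upper bound now follows from (2).

*Lower bound, third term.* We construct two functions with the same values on the grid. For $1\le M\le n$ let $u_M(t)=\phi(t)\cos(Mt^2)$. Then
$$\|u_M\|^2\ge c_0>0,\qquad |\chi_{u_M}(\omega)|\lesssim M^{-1/2}(1+|\omega|/M)^{-3}.\tag{8}$$
The first bound holds because $\|u_M\|^2$ is positive, is continuous in $M$, and tends to $\|\phi\|^2/2$. The second follows from van der Corput's lemma for $|\omega|\le4M$, and from three integrations by parts otherwise. In particular, $M^{-s}u_M$ is an $M$-atom.

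Let $D\ge2$ be a constant to be chosen. With $K=K_n(M)$, set
$$v_M(t)=\big(1-DK\operatorname{dist}(t,n^{-1}\mathbb Z)\big)_+,\qquad g_M=u_M(1-v_M).$$
Thus $g_M$ vanishes on the grid. Over one period, $v_M$ has integral $1/(DK)$ and variation $2$. Its Fourier coefficients are therefore $O(n/(K+n|l|))$, uniformly in $D$. Since $M\le n\le K$,
$$K+|\omega|\lesssim(K+n|l|)(1+|\omega+2\pi nl|/M).$$
Hence (8) gives, uniformly in $D$,
$$|\chi_{u_Mv_M}(\omega)|\lesssim\frac{n}{\sqrt M(K+|\omega|)}\sum_{l\in\mathbb Z}\Big(1+\frac{|\omega+2\pi nl|}M\Big)^{-2}\lesssim\frac n{\sqrt M(K+|\omega|)}.\tag{9}$$
As $n/\sqrt M\le K^{\beta+1/2-\alpha}$, the function $\delta_n(M)u_Mv_M$ is a $K$-atom, with constants depending on $D$.

By (8) and (9), $\|\chi_{u_M}\|_1\lesssim M^{1/2}$ and $\|\chi_{g_M}\|_\infty\lesssim M^{-1/2}$. Also $\int_{-1}^1v_M\le2/D$. Consequently, uniformly in $D$,
$$\int u_Mg_M\ge c_0-2/D,\qquad \Big|\int u_Mg_{M'}\Big|\lesssim\min\{1,(M/M')^{1/2}\}.\tag{10}$$

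Put $M_j=D^jr^{-1/s}$. Let $L=0$ if $\alpha\ne\beta$. Otherwise let $L$ be the largest integer with $M_L\le m_n$. In both cases $L+1\asymp\ell_n(r)$. Define
$$h=\sum_{j=0}^LM_j^{-s}u_{M_j},\qquad g=\sum_{j=0}^L\delta_n(M_j)g_{M_j},\qquad f_\pm=c(h\pm g).$$
By (2), $\delta_n(M_j)\le M_j^{-s}$. If $\alpha=\beta$, the numbers $K_n(M_j)=n^2/M_j$ form a geometric sequence. Lemma 7 therefore applies to each of $h$, $\sum_j\delta_n(M_j)u_{M_j}$ and $\sum_j\delta_n(M_j)u_{M_j}v_{M_j}$. Moreover, $\|h\|+\|g\|\lesssim r$. For a small constant $c=c(D)>0$ we thus have $f_\pm\in\mathcal F$ and $\|f_\pm\|\le r$.

The data have the same law under $f_+$ and $f_-$, so
$$R_n(r)\ge\tfrac12\big(\|f_+\|^2-\|f_-\|^2\big)=2c^2\int hg.$$
If $L=0$, then $\int hg\ge(c_0-2/D)\,r\delta_n(M_0)$. If $\alpha=\beta$, then $\delta_n(M)=M^sn^{-2s}$ for $M\le n$, and (10) yields
$$\int hg\ge r\delta_n(M_0)(L+1)\Big(c_0-\frac2D-C\sum_{l\ge1}\big(D^{-ls}+D^{-l(1/2-s)}\big)\Big).$$
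Here $C$ does not depend on $D$. A sufficiently large $D$ gives the third term in (3).

*Lower bound, first term.* Compare $cr\phi$ with $c(r+n^{-1/2})\phi$. Both are admissible for small $c$, because $r\ge\rho_n\ge n^{-1/2}$. The Kullback–Leibler divergence is $O(c^2)$, and the squared norms differ by at least $2c^2\|\phi\|^2rn^{-1/2}$. Le Cam's two-point bound gives $R_n(r)\gtrsim rn^{-1/2}$.

*Lower bound, second term.* It suffices to take $r=\rho_n$. If $\rho_n=\delta_n(m_n)$, the claim follows from the bound for the third term. Otherwise $m_n=n^{2/(4s+1)}\le n$. Let $J=\lfloor m_n\rfloor$, draw $\xi$ from the prior $\Pi$ of Lemma 9, and put
$$f_\xi(t)=cJ^{-s}\sum_{b=1}^J\xi_b\,\phi(J(t+1)-2b+1).$$
The summands have disjoint supports. By Lemma 9(i), $f_\xi/c$ is a $J$-atom, and for small $c$ we have $f_\xi\in\mathcal F$ and $\|f_\xi\|\le\rho_n$. By (ii), with prior probability tending to one,
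$$\|f_\xi\|^2\ge\Delta:=c^2\|\phi\|^2J^{-2s}/2.$$

The likelihood ratio of the mixture with respect to $f=0$ has second moment $E\exp(\sum_b\tau_b\xi_b\xi_b')$. Here $\xi'$ is an independent copy of $\xi$, and $0\le\tau_b\lesssim c^2nJ^{-2s-1}$. By (iii) and (i), this moment is at most
$$\exp(Cc^4n^2J^{-4s-1})\le\exp(C'c^4).$$
For small $c$ the total variation distance is thus at most $1/4$. Applying this to the test $\{\hat T\ge\Delta/2\}$ gives $R_n(\rho_n)\gtrsim\Delta\asymp\rho_n^2$. □

**Proof of Theorem 3.** (a) The upper bound above used only $\|f\|\lesssim r$, so the case $r=1$ covers all of $\mathcal F$. Now $\delta_n(1)=n^{-\gamma}$ and $\log(e/\rho_n)\asymp\log n$. Also $\rho_n^2\le\max(n^{-1/2},n^{-\gamma})$, by (2) and $m_n\le n$.

(b) Let $K=n^{\gamma/\beta}$ and $v(t)=(1-K\min_k|t-t_k|)_+$. This function has integral $O(n/K)$ and variation $O(n)$, so $|\chi_v(\omega)|\lesssim n/(K+|\omega|)$. Apply Lemma 8 with $u=\phi$ and $N=n$. □

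## 3. Asymptotic normality

Strictly above the threshold of Theorem 3, the estimator (1) has the two limit laws found by Bissantz and Holzmann (2007).

**Theorem 4.** *Consider the equidistant design, and let $m\to\infty$ with $m=o(n)$. If $f=0$, then*
$$nm^{-1/2}\hat Q_{n,m}\xrightarrow{D}N(0,4\sigma^4/\pi).$$
*If $f\ne0$ satisfies Assumption 1 with $\alpha+\beta>1/2$, and $\sqrt n\,m^{-2s}\to0$, then*
$$\sqrt n\,(\hat Q_{n,m}-\|f\|^2)\xrightarrow{D}N(0,4\sigma^2\|f\|^2).$$

**Remark 3.** Such $m$ exist, because $\alpha+\beta>1/2$ implies $s>1/4$. Neither fourth moments nor a centring which depends on $\sigma$ is needed.

**Proof of Theorem 4.** We have $\sum_l\min(|l|,2n+1)\operatorname{sinc}^2(ml/n)\lesssim(n/m)^2\log(2m)$. The sum in (6) is therefore $(2+o(1))n^2/(\pi m)$, and $\operatorname{tr}A^2\sim2m/(\pi n^2)$. By (5), $\|A\|_{\rm op}\le1/n$.

We use Theorem 5.2 of de Jong (1987) in the following form. For centred i.i.d. variables of finite variance, a quadratic form with zero diagonal is asymptotically normal after standardization if $\|A\|_{\rm op}^2/\operatorname{tr}A^2\to0$. This ratio is $O(1/m)$ here, which proves the first claim.

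For the second claim, (7) bounds the bias by $O(m^{-2s}+n^{-\gamma}\log n)=o(n^{-1/2})$. By (6), $\varepsilon^TA\varepsilon=o_P(n^{-1/2})$. The inequality in (5), with $w-1$ in place of $w$, gives
$$|A\mathbf f-\mathbf f/n|^2\lesssim n^{-1}\big(m^{-2s}+\delta_n(\pi n)^2\big)=o(1/n).$$
Thus
$$\hat Q_{n,m}-\|f\|^2=\frac2n\sum_kf(t_k)\varepsilon_k+o_P(n^{-1/2}).$$
Lindeberg's theorem applies, since $f$ is bounded and $n^{-1}\sum_kf(t_k)^2\to\|f\|^2$. □

## 4. Nonequidistant designs

Call $G\in C^2[-1,1]$ a *design function* if $G'>0$ and $G(\pm1)=\pm1$. The points $t_k=G(k/n)$ are the quantiles of the positive $C^1$ density $(G^{-1})'/2$, and every such density arises in this way. Write $R_n(G)$ for the corresponding minimax risk over $\mathcal F$. Constants may now depend on $G$.

We use "almost every" in the sense of prevalence (Hunt et al., 1992). This means that the exceptions lie in a Borel set $\mathcal N\subset C^2[-1,1]$ for which some random $C^2$ function $W$, with $W(\pm1)=0$, satisfies $P(G_0+W\in\mathcal N)=0$ for every $G_0$. In particular, the nonexceptional design functions are dense among all design functions.

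**Theorem 5.** *Let the errors have finite variance, and let $G$ be any design function other than the identity.*

(a) *If $\alpha\le\beta$, then $R_n(G)\asymp n^{-\beta}$.*

(b) *If $\alpha>\beta$, then $n^{-\min(\alpha,\,5\gamma/6)}\lesssim R_n(G)\lesssim n^{-\gamma/2}$.*

(c) *For almost every design function $G$, simultaneously for all $0<\beta<\alpha<1/2$,*
$$n^{-\gamma/2}(\log n)^{-2}\lesssim R_n(G)\lesssim n^{-\gamma/2}.$$

**Remark 4.** The lower bounds in (a) and (b) exceed the equidistant risk by a power of $n$. Among positive $C^1$ design densities, the constant one is therefore the only rate-optimal choice, for every $(\alpha,\beta)\in(0,1/2)^2$. No other choice permits the rate $n^{-1/2}$ anywhere in this square. If $\alpha>\beta$ and $\alpha+\beta\le1/2$, arbitrarily small $C^1$ changes of the constant density can halve the exponent. This does not contradict Remark 6 of Bissantz and Holzmann, which concerns Lipschitz functions.

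**Remark 5.** We do not know whether the exponent in (c) holds for every $G$ other than the identity. Our proof needs square-root cancellation in $\sum_ke^{\mathrm i\omega t_k}$. For an exponential design density these are partial sums of the series for the zeta function, and such cancellation is the content of the Lindelöf hypothesis.

**Proof of Theorem 5.** *Upper bounds.* Let $\Delta_k=t_{k+1}-t_k\asymp1/n$ and $\tilde Q=\sum_k\Delta_kY_kY_{k+1}$. Its summands are 1-dependent, so its variance is $O(1/n)$. Its bias is $O([f])$, where $[\,\cdot\,]$ is the seminorm given by
$$[h]^2=\sum_k\Delta_k\sup_{t,t'\in[t_k,t_{k+1}]}|h(t)-h(t')|^2.$$
Clearly $[f]\lesssim n^{-\beta}$, which gives the upper bound in (a).

For smooth $h$, the fundamental theorem of calculus, applied to $h$ and to $h^2$ on each interval, gives
$$[h]\lesssim n^{-1}\|h'\|,\qquad [h]^2\lesssim\|h\|^2+n^{-1}\|h\|\,\|h'\|.$$
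Let $f_K$ be the smoothed function of Lemma 6. The first inequality and the Fourier condition give $[f_n]\lesssim n^{-\alpha}$. The second gives $[f_{2M}-f_M]\lesssim n^{-1/2}M^{1/2-\alpha}$ for $M\ge n$. Summing over dyadic $M$, we find for $K=2^Ln$ that
$$[f]\lesssim n^{-1/2}K^{1/2-\alpha}+K^{-\beta}.$$
If $\alpha>\beta$, then $\gamma>2\beta$, and we may take $K\asymp n^{\gamma/(2\beta)}$. This yields $[f]\lesssim n^{-\gamma/2}$.

*Lower bounds in* (a) *and* (b). Since $G$ is not affine, there is a nondegenerate closed interval $I\subset(-1,1)$ with rational endpoints on which $G''\ne0$. Fix a nonzero smooth function $u$ supported in the interior of $G(I)$. We apply Lemma 8 with this $u$ and three different functions $v$.

First let $F=G^{-1}$ and $v=\tilde u\cos(2\pi nF)$, where $\tilde u$ is smooth, is supported in $G(I)$, and equals one on the support of $u$. Then $v=1$ at all design points in that support. Since $F''$ is bounded away from zero on $G(I)$, van der Corput's lemma gives $|\chi_v|\lesssim n^{-1/2}$. It also gives $|\chi_v(\omega)|\lesssim1/|\omega|$ for $|\omega|\ge4\pi n\|F'\|_\infty$. Lemma 8, with $K=n$ and $N=\sqrt n$, yields $R_n(G)\gtrsim n^{-s}$. This completes (a).

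If $\alpha>\beta$, take next the function of Lemma 10, with $N\asymp n^{5/6}$ and $K=N^{\gamma/\beta}\ge N^2\ge n^{3/2}$. Lemma 8 gives $R_n(G)\gtrsim n^{-5\gamma/6}$, completing (b).

*Lower bound in* (c). Let $\mathcal N$ consist of the identity and all $G$ for which the conclusion of Lemma 11 fails. This is a Borel set which does not depend on $\alpha$ or $\beta$. By that lemma, and because $W(0)$ has a continuous law, $P(G_0+W\in\mathcal N)=0$ for every $G_0$.

Let $G\notin\mathcal N$, $N=\sqrt n\log^2n$ and $K=N^{\gamma/\beta}$. As $\gamma/\beta>2$, there is an integer $q$ with $n(n/K)^q\le1$ for large $n$. Put $\psi(t)=(t^q\phi(t))^{(q)}/q!$. Then $\psi(0)=1$ and $|\chi_\psi(x)|\lesssim\min(|x|^q,|x|^{-2})$. Define
$$v(t)=\sum_{k/n\in I}\psi(K(t-t_k)).$$
For large $n$ the summands have disjoint supports. Thus $v$ is bounded, $\operatorname{Lip}(v)\lesssim K$, and $v(t_k)=1$ for $k/n\in I$. With $S$ as in (11),
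$$\chi_v(\omega)=K^{-1}\chi_\psi(\omega/K)S(\omega).$$
For $|\omega|\le n$ and for $|\omega|\ge nK$, the trivial bound $|S|\le2n+1$ gives $|\chi_v(\omega)|\lesssim1/(K+|\omega|)$. Between these ranges, Lemma 11 gives $|\chi_v(\omega)|\lesssim N/(K+|\omega|)$. By Lemma 8,
$$R_n(G)\gtrsim N^{-\gamma}\ge n^{-\gamma/2}(\log n)^{-2}.\qquad\square$$

## Appendix

We use van der Corput's estimates in the following form (Titchmarsh, 1986, Lemmas 4.2 and 4.4 and Theorem 5.9). Let $\varphi$ be real and $C^2$ on an interval, and let $u$ be smooth with compact support there.

- If $|\varphi''|\ge\mu$, then $|\int ue^{\mathrm i\varphi}|\lesssim\mu^{-1/2}\|u'\|_1$.
- If $\varphi'$ is monotone and $|\varphi'|\ge\mu$, then $|\int ue^{\mathrm i\varphi}|\lesssim\mu^{-1}\|u'\|_1$.
- If $|\varphi''|\asymp\mu$ and the interval has length $H\ge1$, then the sum of $e^{\mathrm i\varphi(k)}$ over its integers is $O(H\mu^{1/2}+\mu^{-1/2})$.

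**Lemma 6.** *For $f\in\mathcal F$ and $K\ge1$, define $f_K$ by $\chi_{f_K}(\omega)=\phi(\omega/K)\chi_f(\omega)$. Then $|f(t)-f_K(t)|\lesssim K^{-\beta}(1+|t|)^{-2}$. For the equidistant design and $1\le M\le\pi n$,*
$$\int_{|\omega|>M}|\chi_f|^2\lesssim M^{-2s},\qquad \int_{-M}^M|\hat{\mathbf f}-\chi_f|^2\lesssim\delta_n(M)^2.$$

**Proof.** Let $\kappa$ be the Schwartz function with $\chi_\kappa=\phi$. Then
$$f(t)-f_K(t)=\int\kappa(x)\big(f(t)-f(t-x/K)\big)\,dx.$$
For $|t|\ge2$ only $|x|\ge|t|/2$ contributes, so the Hölder condition gives the pointwise bound. The tail integral is $O(M^{-2\alpha})$ by the Fourier condition. It is also at most $2\pi\|f-f_M\|^2\lesssim M^{-2\beta}$.

For the last bound, apply the linear map
$$h\mapsto n^{-1}\sum_{k\in\mathbb Z}h(k/n)e^{\mathrm i\omega k/n}-\chi_h(\omega)$$
separately to $f-f_K$ and $f_K$, with $K=K_n(M)$. By the pointwise bound and Parseval's identity, the image of $f-f_K$ has norm $O(K^{-\beta})$ in $L_2[-\pi n,\pi n]$.

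By Poisson summation, the image of $f_K$ is $\sum_{l\ne0}\chi_{f_K}(\omega+2\pi nl)$. On $[-\pi n,\pi n]$ this vanishes if $K=n$. Otherwise it is bounded by a multiple of
$$\sum_{1\le l\le K/n}(ln)^{-\alpha-1/2}\lesssim K^{1/2-\alpha}/n=M^{-1/2}K^{-\beta}.$$
Integrating the square over $[-M,M]$ finishes the proof. □

**Lemma 7.** *Let $h_j$ be finitely many $K_j$-atoms with common constants in* (4), *where $K_{j+1}\ge2K_j$. Then $c\sum_jh_j\in\mathcal F$ for some $c>0$ which depends only on these constants and on $\alpha,\beta,d$.*

**Proof.** Summing geometric series gives, for $x>0$,
$$\sum_j\min(K_j^{-\beta},K_j^{1-\beta}x)\lesssim x^\beta,\qquad \sum_j\frac{K_j^{1/2-\alpha}}{K_j+x}\lesssim x^{-\alpha-1/2}.\qquad\square$$

**Lemma 8.** *Fix a nonzero smooth real function $u$ supported in $[-1,1]$, and consider any design. Let $N,K\ge1$ depend on $n$, with $N/K\to0$. Suppose that a real $v\in L_2(\mathbb R)$ equals one at all design points in the support of $u$, and that*
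$$\|v\|_\infty\lesssim1,\qquad \operatorname{Lip}(v)\lesssim K,\qquad |\chi_v(\omega)|\lesssim N/(K+|\omega|).$$
*Then, for any error law, the minimax risk is at least a constant multiple of $\theta=\min(K^{-\beta},K^{1/2-\alpha}/N)$. If $K=N^{\gamma/\beta}$, then $\theta=N^{-\gamma}$.*

**Proof.** We have $\chi_{uv}=(2\pi)^{-1}\chi_u*\chi_v$ and $K+|\omega|\le(K+|\omega-x|)(1+|x|)$. Since $\chi_u$ decays rapidly, $\theta uv$ is a $K$-atom. For small $c$ the functions
$$f_\pm=c\big(u\pm\theta u(1-v)\big)$$
therefore belong to $\mathcal F$. They agree on the design, and their squared norms differ by $4c^2\theta(\|u\|^2-\int u^2v)$. By Parseval's identity, $|\int u^2v|\lesssim N/K\to0$. □

The next prior replaces the independent signs of the usual mixture argument (cf. Ingster and Suslina, 2003), which would lose a logarithm in the Fourier condition. The use of Šidák's inequality to control many linear forms at once goes back to Gluskin (1989).

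**Lemma 9.** *There is an absolute constant $C$ such that, for each $J$, some probability measure $\Pi$ on $\mathbb R^J$ satisfies:*

(i) *$\max_b|\xi_b|\le C$ and $\sup_x|\sum_b\xi_be^{\mathrm ibx}|\le C\sqrt J$ almost surely;*

(ii) *$\Pi(|\xi|^2\le J/2)\le e^{-J/22}$;*

(iii) *$\int e^{y^T\xi}\,d\Pi(\xi)\le e^{|y|^2/2}$ for all $y$.*

**Proof.** Let $\Gamma$ be standard Gaussian measure on $\mathbb R^J$, and let $p_\xi(x)=\sum_b\xi_be^{\mathrm ibx}$. Define $\mathcal C$ by the conditions $|\xi_b|\le z$ for all $b$, and
$$|\operatorname{Re}p_\xi(x)|\le z\sqrt J,\qquad |\operatorname{Im}p_\xi(x)|\le z\sqrt J$$
at $8J$ equally spaced points of the circle.

By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\Gamma(\mathcal C)\ge P(|N(0,1)|\le z)^{17J}\ge e^{-J/22}$ for a large absolute constant $z$. Put $\Pi=\Gamma(\,\cdot\mid\mathcal C)$.

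Bernstein's inequality $\|p_\xi'\|_\infty\le J\|p_\xi\|_\infty$ shows that $\|p_\xi\|_\infty$ is at most twice the maximum over the $8J$ points. This gives (i). Chernoff's bound $\Gamma(|\xi|^2\le J/2)\le e^{-J/11}$ gives (ii). Finally, the integral in (iii) equals $e^{|y|^2/2}\Gamma(\mathcal C-y)/\Gamma(\mathcal C)$. By Anderson (1955), translation does not increase the Gaussian measure of a symmetric convex set. □

In the last two lemmas, $t_k=G(k/n)$, $I\subset(-1,1)$ is a closed interval, and
$$S(\omega)=\sum_{k/n\in I}e^{\mathrm i\omega t_k}.\tag{11}$$
The fourth moment bound below is a finite-resolution version of the bound of Konyagin and Garaev for convex sequences (see Garaev, 2000). The truncation and iteration are in the spirit of de Leeuw et al. (1977).

**Lemma 10.** *Let $G$ be a design function with $G''\ne0$ on $I$. There is a constant $C_1$ with the following property. For large $n$, $N=C_1n^{5/6}$ and any $K\ge n^{3/2}$, some real $v\in L_2(\mathbb R)$ satisfies the three bounds of Lemma 8, and $v(t_k)=1$ whenever $k/n\in I$.*

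**Proof.** All sums over design points are restricted to $k/n\in I$. Van der Corput's estimate gives $|S(\omega)|\lesssim|\omega|^{1/2}+n|\omega|^{-1/2}$. Together with $|S|\le2n+1$, this yields $\int_{-n}^n|S|^4\lesssim n^4$, and $|S(\omega)|^2\lesssim|\omega|$ for $|\omega|\ge n$. With $K_0=n^{3/2}$ it follows that
$$\begin{aligned}\mathcal E&:=\sum_{j,k,l,p}\frac1{1+K_0^2(t_j+t_k-t_l-t_p)^2}=\frac1{2K_0}\int|S|^4e^{-|\omega|/K_0}\,d\omega\\&\lesssim\frac{n^4}{K_0}+\int|S|^2e^{-|\omega|/(2K_0)}\,d\omega\\&=\frac{n^4}{K_0}+\sum_{j,k}\frac{4K_0}{1+4K_0^2(t_j-t_k)^2}\lesssim n^{5/2}.\end{aligned}$$
Choose $C_1$ so that $20\mathcal E\le N^3$.

Let $\Lambda(\omega)=K^{-1}(1-|\omega|/K)_+$. Its Fourier transform is $\Phi(Kx)$, where $\Phi(x)=4\sin^2(x/2)/x^2\le5/(1+x^2)$. For real $y_k$ with $|y_k|\le1$, put $S_y(\omega)=\sum_ky_ke^{\mathrm i\omega t_k}$. Expanding the fourth power and using $K\ge K_0$ gives $\int|S_y|^4\Lambda\le5\mathcal E$. The real function
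$$v_y(t)=\int_{\{|S_y|\le N\}}S_y(\omega)\Lambda(\omega)e^{-\mathrm i\omega t}\,d\omega$$
therefore satisfies
$$\Big|v_y(t)-\sum_ky_k\Phi(K(t_k-t))\Big|\le N^{-3}\int|S_y|^4\Lambda\le\frac14.$$
The gaps are of order $1/n$, so $\sum_k\Phi(K(t_k-t))\le1+O(n^2/K^2)\le5/4$ for all $t$. Hence $\|v_y\|_\infty\le3/2$ and $|v_y(t_k)-y_k|\le1/2$.

Set $y_k^{(0)}=1$ and $y_k^{(j+1)}=2\big(y_k^{(j)}-v_{y^{(j)}}(t_k)\big)$, and let $v=\sum_{j\ge0}2^{-j}v_{y^{(j)}}$. The series telescopes at the design points, so $v(t_k)=1$. Further, $\|v\|_\infty\le3$ and $|\chi_v|\le4\pi N\Lambda$. Since the spectrum of $v$ lies in $[-K,K]$, Bernstein's inequality gives $\|v'\|_\infty\le3K$. □

Let $\xi_{\nu,b}$ be independent standard normal variables, and define
$$W(x)=\sum_{\nu\ge1}\nu^{-2}4^{-\nu}\sum_{|b|<2^\nu}\xi_{\nu,b}\,\phi(2^\nu x-b).$$
The expected $C^2$ norm of the $\nu$th term is $O(\nu^{-3/2})$. Thus $W\in C^2[-1,1]$ almost surely, and $W(\pm1)=0$.

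**Lemma 11.** *Let $G_0\in C^2[-1,1]$ and $G=G_0+W$. Almost surely, for every integer $B\ge2$ and every $I$ with rational endpoints on which $G''\ne0$,*
$$\sup_{n\le|\omega|\le n^B}|S(\omega)|=O(\sqrt n\log^2n).$$

**Proof.** By countability we may fix $I$ and $B$. By symmetry, and since $|S'|=O(n)$, it suffices to treat $\omega\in n^{-1}\mathbb Z\cap[n,n^B]$. For such $\omega$, let $\nu$ be the largest integer with
$$\tau:=\omega\nu^{-2}4^{-\nu}\ge\log n.$$
Then $\nu\asymp\log n$ and $1\le2^{-\nu}\omega^{1/2}\lesssim\log^{3/2}n$. Let $S_b$ be the part of (11) with $k/n$ in the block $\{x:-1/2\le2^\nu x-b<1/2\}$, and put $V=\sum_b|S_b|^2$. For large $n$, all blocks meeting $I$ have $|b|<2^\nu$.

Condition on all the normal variables except the $\xi_{\nu,b}$ with this $\nu$ and even $b$. For even $b$ we then have $S_b=e^{\mathrm i\tau\xi_{\nu,b}}S_b^*$ with fixed $S_b^*$. These terms are conditionally independent, and the mean of their sum has modulus at most $(2n+1)e^{-\tau^2/2}\le1$. Apply Hoeffding's inequality to the real and imaginary parts, and repeat the argument for odd $b$. Outside an event of probability $8e^{-(\log n)^2/2}$, we obtain
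$$|S(\omega)|\le2+3V^{1/2}\log n.\tag{12}$$
There are at most $n^{B+1}$ frequencies. By the Borel–Cantelli lemma, almost surely (12) holds at all of them for all large $n$.

It remains to bound $V$ for a fixed $G$ with $G''\ne0$ on $I$. Divide each block into $\lceil2^{-\nu}\omega^{1/2}\rceil$ equal half-open cells. Their length lies between $\omega^{-1/2}/2$ and $\omega^{-1/2}$. If $U_j$ is the part of (11) belonging to the $j$th cell, then
$$V\lesssim\log^{3/2}n\sum_j|U_j|^2.$$
If $\omega\ge n^2$, each cell contains at most one point $k/n$, so $\sum_j|U_j|^2\le2n+1$.

If $\omega<n^2$, put $H=n\omega^{-1/2}>1$. Let $x_j$ be the left endpoint of the intersection of the $j$th cell with $I$, and let $z_j=\omega G'(x_j)/(2\pi n)$. On this intersection, $\omega G$ differs from its tangent at $x_j$ by a function of variation $O(1)$. Partial summation therefore gives
$$|U_j|\lesssim\min\{H,\ 1/\operatorname{dist}(z_j,\mathbb Z)\}.$$
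Since $|G''|\asymp1$ on $I$, the $z_j$, apart from the first, are separated by at least $c/H$. They lie in an interval of length $O(\omega/n)$, and $\omega/n\ge1$. Each unit interval contributes $O(H^2)$ to $\sum_j|U_j|^2$, so this sum is $O(H^2\omega/n)=O(n)$.

In both cases $V\lesssim n\log^{3/2}n$, and (12) proves the lemma. □
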